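# Realizable Abstractions: Optimal Value Loss and Learning Without the Abstract Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Realizable Abstractions (Cipollone, Iocchi and Leonetti, 2025) allow a large Markov Decision Process (MDP) to be solved by composing options learned in the blocks of a state partition. The existing learning guarantee requires the abstract transitions as input. It also assumes that learned options remain valid when their entry distributions change. We remove both requirements and improve the bounds. First, we determine the exact worst-case value loss $\Delta$ of a realization. We then give an algorithm, FORA, that receives only the partition, the abstract discount $\bar\gamma$ and an unconstrained learner for single blocks. It returns a $(\bar\gamma\Delta+\varepsilon)$-optimal policy, and we prove that the term $\bar\gamma\Delta$ is optimal, including its constant. With $\bar S$ abstract states and $\bar A$ abstract actions, the overhead over solving one block falls from $\bar S^4\bar A/((1-\gamma)\varepsilon)$ to $\bar S^3(1+\Delta/\varepsilon)/(1-\bar\gamma)$, up to logarithms.

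## 1 Introduction

Hierarchical Reinforcement Learning (HRL) divides a decision process into subtasks and combines their solutions. A theory of this approach has to bound both the value lost in the combination and the experience needed to learn the parts. Cipollone et al. (2025) did so for Realizable Abstractions, in which every abstract action can be approximately reproduced by a ground option. They bounded the loss of the composed policy and proved that their algorithm, RARL, is Probably Approximately Correct (PAC). To our knowledge, these are still the best guarantees for this model.

Their analysis leaves out one difficulty. An option is trained on the states through which the agent currently enters its block, and these states change as other options are learned. Their Assumption 3 postulates that such changes never invalidate an option. We show that RARL can lose almost all the value without it. RARL also needs accurate abstract transitions, since it can only correct rewards.

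In this work, we show that it is enough for a good abstraction to *exist*. The agent does not need to know it, and entry distributions may change arbitrarily.

**Summary of contributions.** The table compares the guarantees. Here $H=1/(1-\gamma)$ and $\bar H=1/(1-\bar\gamma)\le H$ are the two horizons, $\alpha,\beta$ are the realizability errors, and $d<\bar S$ is the abstract branching factor. Episodes are counted in multiples of the cost of one local learning problem.

| | Cipollone et al. (2025) | This paper |
|---|---|---|
| Loss of a realization | $\alpha H^2+\beta\bar SH^2\bar H$ | $\Delta\le\alpha H\bar H+\beta dH\bar H^2$ |
| Loss after learning | the above, plus $\varepsilon$ | $\bar\gamma\Delta+\varepsilon$ |
| Episodes | $\tilde O(\bar S^4\bar AH/\varepsilon)$ | $\tilde O(\bar S^3\bar H(1+\Delta/\varepsilon))$ |
| Abstract model, $\alpha$, $\beta$ | required as input | not required |
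| Local learner | constrained | unconstrained |
| Old options remain valid | assumed | not assumed |

Theorem 1 gives the exact loss, and Theorem 2, our main result, gives the learning guarantee. Theorem 3 is an instance-dependent bound, a direction that Cipollone et al. left for future work. Propositions 4 and 5 are lower bounds on the loss and on the number of options.

### Related work

**Value loss of abstractions.** Abel et al. (2020) bounded the loss of $\phi$-relative options. Lobel and Parr (2024) made such a bound tight by tracking the overlap of transition models. Our $\Delta$ has the form of their bound, and Theorem 1 adapts their argument to one-sided, block-level errors and two discount factors. The upper and lower tables that we use are close to the interval values of Jothimurugan et al. (2021).

**HRL theory.** Wen et al. (2020) plan with a given set of exit profiles. Drappo et al. (2025) use an optimistic low-level learner in goal-conditioned problems with sparse rewards. Jonsson et al. (2026) identify the best hierarchical policy for given tabular subproblems with shared dynamics. They assume that near-optimal local policies have nearly equal outcomes. These results use structure that is absent here, so their bounds are not comparable with ours. Changing entry distributions are treated heuristically by Jothimurugan et al. (2021), and under conditions on the training distribution by Delgrange et al. (2024).

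**Other algorithms.** FORA uses several known ideas:

- local problems with values at the exits (Dean and Lin, 1995; Hauskrecht et al., 1998);
- forward training (Ross and Bagnell, 2010);
- a decreasing optimistic value table (Barto et al., 1995; Strehl et al., 2006; Efroni et al., 2019);
- tests of the average Bellman error (Jiang et al., 2017);
- successive halving of the target error (Sidford et al., 2018).

The new elements are a repair step whose cost is proportional to the number of values it corrects, and a rule for enlarging the corrections that removes the factor $1/\varepsilon$ for accurate abstractions.

## 2 Preliminaries

**Decision processes.** The ground MDP $\mathbf M=\langle\mathcal S,\mathcal A,T,R,\gamma\rangle$ has countable state and action sets and rewards in $[0,1]$. Each episode starts from a distribution $\mu$, and the agent may end it at any time. A policy is $\varepsilon$-optimal if $V^*_\mu-V^\pi_\mu\le\varepsilon$.

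An abstraction is a pair $\langle\bar{\mathbf M},\phi\rangle$. The process $\bar{\mathbf M}$ is a finite second-order MDP, so its transitions and rewards depend on the last two states. It has rewards in $[0,1]$ and discount $\bar\gamma\le\gamma$. The surjection $\phi:\mathcal S\to\bar{\mathcal S}$ divides $\mathcal S$ into blocks $\lfloor\bar s\rfloor=\phi^{-1}(\bar s)$.

**Contexts.** A *context* is a pair $x=\bar s_p\bar s$, where $\bar s_p$ is either an abstract state other than $\bar s$ or a start symbol $\star$. There are $\bar S^2$ contexts. The entry set $\mathcal E_x$ consists of the states of $\lfloor\bar s\rfloor$ reachable in one step from $\lfloor\bar s_p\rfloor$. For a start context $\star\bar s$, it is the support of $\mu$ in $\lfloor\bar s\rfloor$. Let $\mathcal X$ be the set of contexts with $\mathcal E_x\ne\emptyset$, and let $N=|\mathcal X|\le\bar S^2$.

**Options.** An option for $\lfloor\bar s\rfloor$ is a policy that runs until the first time $\tau$ at which the block is left. Its multi-time model (Sutton et al., 1999) from $s\in\lfloor\bar s\rfloor$ is

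$$r^o(s)=\mathbb E\sum_{t<\tau}\gamma^tR(s_t,a_t),\qquad p^o(x'\mid s)=\mathbb E\big[\gamma^\tau\,\mathbb I(\bar s\,\phi(s_\tau)=x')\big],$$

with $\gamma^\infty=0$. Let $\tilde r(x,\bar a)$ and $\tilde p(x'\mid x,\bar a)$ be the same quantities in $\bar{\mathbf M}$, with discount $\bar\gamma$, when $\bar a$ is repeated until the abstract state changes. In the notation of Cipollone et al., $r^o=V^o_{\bar s}$, $p^o=Hh^o_{\bar s}$, $\tilde r=\tilde V$ and $\tilde p=H\tilde h$. Since $\tau\ge1$ and rewards are at most 1,

$$\|\tilde p\|_1\le\bar\gamma,\qquad \tilde r+\|\tilde p\|_1\bar H\le\bar H.\tag{1}$$

We write $d\le\bar S-1$ for the largest support size of any $\tilde p(\cdot\mid x,\bar a)$. Consistently with these models, an abstract policy $\bar\pi$ picks an action in each context and keeps it during self-loops. A *policy of options* $\Omega$ picks an option in each context. Its value from an entry $s\in\mathcal E_x$ is $V^\Omega(x,s)$.

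**Tables.** A *table* $U$ assigns a number in $[0,H]$ to each context. Inequalities and norms between tables refer to $\mathcal X$. Define $U(\mu)=\mathbb E_{s\sim\mu}U(\star\phi(s))$ and

$$Q^o_U(s)=r^o(s)+\langle p^o(\cdot\mid s),U\rangle,\qquad Q^*_U(s)=\sup_oQ^o_U(s),$$

$$\bar Q_U(x,\bar a)=\tilde r(x,\bar a)+\langle\tilde p(\cdot\mid x,\bar a),U\rangle.$$

These quantities lie in $[0,H]$ and are monotone in $U$. A distribution in place of $s$ denotes an average. The function $Q^*_U$ is the optimal value of an ordinary MDP: the block, with each exit into context $x'$ made absorbing with reward $(1-\gamma)U(x')$. Hence deterministic stationary options approach the supremum, uniformly in $s$ (Puterman, 1994). Abstract values satisfy $\bar V^{\bar\pi}(x)=\bar Q_{\bar V^{\bar\pi}}(x,\bar\pi(x))$ and $\bar V^*(x)=\max_{\bar a}\bar Q_{\bar V^*}(x,\bar a)$.

## 3 The value loss of Realizable Abstractions

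We first recall the two conditions of Cipollone et al. in our notation.

**Definition 1.** An option $o$ is an $(\alpha,\beta)$-*realization* of $(x,\bar a)$ if, for all $s\in\mathcal E_x$ and all $x'$,

$$r^o(s)\ge\tilde r(x,\bar a)-\alpha H,\qquad p^o(x'\mid s)\ge\tilde p(x'\mid x,\bar a)-\beta H.$$

An abstraction is $(\alpha,\beta)$-*realizable* if every $(x,\bar a)$ has such an option. A realization of $\bar\pi$ is a policy of options that realizes each $(x,\bar\pi(x))$.

**Definition 2.** An abstraction is *admissible* if, for every $x$ and every deterministic stationary option $o$ for its block, some $\bar a$ satisfies $\tilde r(x,\bar a)\ge r^o(s)$ and $\tilde p(\cdot\mid x,\bar a)\ge p^o(\cdot\mid s)$ for all $s\in\mathcal E_x$.

Taking suprema over options, admissibility gives, for every table $U$, option $o$ and $s\in\mathcal E_x$,

$$Q^*_U(s)\le\max_{\bar a}\bar Q_U(x,\bar a),\tag{2}$$

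$$\|p^o(\cdot\mid s)\|_1\le\bar\gamma.\tag{3}$$

Set $\alpha_1=\min\{1,\alpha H\}$ and $\beta_1=\min\{\bar\gamma,d\beta H\}$, and define

$$\Delta=\frac{\alpha_1+\beta_1\bar H}{1-\bar\gamma+\beta_1}\ \le\ \min\{\bar H,\ \alpha H\bar H+\beta dH\bar H^2\}.\tag{4}$$

**Theorem 1.** *Let $\Omega$ realize a policy $\bar\pi$ of an $(\alpha,\beta)$-realizable abstraction. Then, for all $x$ and $s\in\mathcal E_x$,*

$$\bar V^{\bar\pi}(x)-V^\Omega(x,s)\le\Delta.$$

*If the abstraction is admissible and $\bar\pi$ is optimal, then $\Omega$ is $\Delta$-optimal. For all $\alpha,\beta\ge0$, $d\ge1$ and $0<\bar\gamma\le\gamma<1$, some admissible instance attains equality in the display.*

All proofs are in the appendices. The earlier bound, $\alpha H^2+\beta\bar SH^2\bar H$, is larger by a factor of at least $H/\bar H$. Errors therefore accumulate only over the abstract horizon.

The proof produces an object that can be defined without an abstract model, and the algorithm relies on this.

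**Definition 3.** A table $W$ is a *lower table* if $W(x)\le Q^*_W(s)$ for all $x$ and $s\in\mathcal E_x$. It is an *upper table* if the reverse inequalities hold.

For a realizable abstraction, $\max\{\bar V^{\bar\pi}-\Delta,0\}$ is a lower table. For an admissible one, $\bar V^*$ and the constant $\bar H$ are upper tables, by (1) and (2).

## 4 FORA: learning without the abstract model

FORA (Forward Options for Realizable Abstractions) uses the following subroutine as a black box.

**Assumption 1 (local PAC learner).** Given a block, a table $U$, an accuracy $\xi\in(0,H)$ and a confidence $\delta$, the learner uses at most $f(\xi,\delta)$ episodes in the block. These start at independent draws from an arbitrary fixed distribution $\nu$ over the block's entries. It returns an option $o$ and a number $v$ such that, with probability at least $1-\delta$,

$$Q^*_U(\nu)\le v\le Q^o_U(\nu)+\xi.$$

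We sample discounted quantities by tossing a *stopping coin* after every transition, which ends the episode with probability $1-\gamma$. The *payoff* $Z\in[0,H]$ of an option is $H$ times the last reward if the coin stops it. If the option instead exits into $x'$ and survives the toss, then $Z=U(x')$. Thus $\mathbb EZ=Q^o_U(s)$.

Any PAC algorithm yields a learner, including the PAC-Safe solver of RARL run with no constraints. It suffices to find a $\xi/2$-optimal option, estimate its value within $\xi/4$ from $O(H^2\xi^{-2}\log(2/\delta))$ payoffs, and add $3\xi/4$ to the estimate.

**Programs.** A *layer* contains one option per block, and a *program* $P$ is a finite list of layers. The $k$-th layer controls the $k$-th block visit of an episode. As a policy, $P$ acts arbitrarily after its last layer. A *roll-in* executes $P$ with the stopping coin. If it survives all the layers, it *arrives* at a context and an entry state. The empty program arrives at a start context, with a state drawn from $\mu$.

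**Parameters.** For $\varepsilon\in(0,H]$ and $\delta\in(0,1)$, let

$$L=\Big\lceil\bar H\ln\frac{12H}\varepsilon\Big\rceil,\quad\zeta_0=\frac\varepsilon{12L},\quad K=\frac H{\zeta_0},\quad\delta_0=\frac\delta{10\bar S^5K^3},\quad\Lambda=1+\lfloor\log_2\bar S^2\rfloor.$$

Let $m_0$ be the least power of two that is at least $2K^2\ln(2/\delta_0)$ and at least $2^jf(2^j\zeta_0,\delta_0)$ for every integer $j\ge0$ with $2^j<K$. If $\xi f(\xi,\delta)$ is nonincreasing in $\xi$, as for every rate $\xi^{-q}$ with $q\ge1$, then

$$m_0=O\big(f(\zeta_0,\delta_0)+H^2\zeta_0^{-2}\log(1/\delta_0)\big).$$

This is the cost of solving and evaluating one local problem.

**Batches.** A *batch* performs a given number of roll-ins of $P$ and groups the arrivals, either by block or by context. Let $\zeta$ be the current accuracy. Starting at its first arrival, each group $z$ uses its arrivals for successive runs of the learner, with table $U$ and confidence $\delta_0$. The runs have accuracies $2^j\zeta<H$, from the largest $j$ down to $j=0$. The group outputs the pair $(o_z,v_z)$ of its last completed run. If there is none, it outputs an arbitrary option and $v_z=H$.

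---

**Algorithm 1: FORA**

*Inputs:* simulator of $\mathbf M$, $\phi$, $\bar\gamma$, $\varepsilon$, $\delta$, and a table $U_0$ (by default, the constant $\bar H$).

Set $U\gets U_0$. For each *stage* $i=\lfloor\log_2(H/\varepsilon)\rfloor,\dots,1,0$, set

$$\zeta\gets2^i\zeta_0,\qquad m\gets2^{-i}m_0,\qquad U^\circ\gets U,\qquad P\gets\text{empty},\qquad k\gets0,$$

and repeat the following iteration until $P$ has $L$ layers.

1. **Train.** Run a batch of size $8\bar Sm$, grouped by block. Its options form a layer $\omega$.
2. **Test.** Run $m$ roll-ins of $P$. On arrival at $x$, execute $\omega$ to obtain a payoff $Z$. Let $\hat y$ and $\hat g$ be the means of $U(x)-Z$ and $U^\circ(x)-U(x)$, counting zero for roll-ins that do not arrive.
3. **Accept.** If $\hat y\le8\zeta$, append $\omega$ to $P$ and end the iteration.
4. **Repair.** Otherwise, set
$$\sigma_x=\zeta\Big(1+\frac{U^\circ(x)-U(x)}{\hat g+\zeta}\Big).$$
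For $j=1,2,4,\dots,2^{\Lambda-1}$, run a batch of size $16j\Lambda m$, grouped by context, and let $F=\{x:v_x\le U(x)-\sigma_x\}$. Stop at the first $j$ with $|F|\ge j$, and *decrement* $U(x)$ by $\sigma_x$ for each $x\in F$.
5. **Restart.** Increase $k$ by one. If $k=L$, empty $P$ and set $k\gets0$.

After the last stage, return $P$.

---

Each layer is only ever used after the prefix on which it was trained, so its entry distribution never changes. A failed test shows that $U$ is too high at some contexts, and the repair finds them. Contexts that have already been lowered during the stage receive larger decrements.

**Sample complexity.** We can now state the main result.

**Theorem 2.** *Let Assumption 1 hold, and suppose that some abstraction with mapping $\phi$ and discount $\bar\gamma$ is admissible and $(\alpha,\beta)$-realizable. Run FORA with the default $U_0$, or with any upper table $U_0\le\bar H$. With probability at least $1-\delta$, it returns a $(\bar\gamma\Delta+\varepsilon)$-optimal policy after*

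$$O\Big(\bar SNL\,m_0\Big(1+\frac\Delta\varepsilon\Big)\log\Big(2+\frac{\bar H}\varepsilon\Big)\Big)=\tilde O\Big(\bar SN\bar H\Big(1+\frac\Delta\varepsilon\Big)m_0\Big)$$

*episodes.*

If the returned policy is executed from then on, the same expression bounds the number of episodes in which the agent is not near-optimal. This is the form of the guarantee for RARL.

For an additive error $\varepsilon$, the RARL bound is $\tilde O(\bar S^4\bar AHf_{\mathsf r}/\varepsilon)$. Here $f_{\mathsf r}$ is the cost of a constrained solver that is also assumed to report the value of its option. That analysis needs the solver to have accuracy of order $\varepsilon/H$, and our $\zeta_0$ is no finer, up to a logarithm. Counting one local problem as one unit on both sides, Theorem 2 saves a factor of at least

$$\frac{\bar S\bar A}{\Delta+\varepsilon}\cdot\frac H{\bar H},$$

up to logarithms. For perfectly realizable abstractions and learners with rate $\xi^{-2}$, the overall rate improves from $\varepsilon^{-3}$ to $\varepsilon^{-2}$. In the coarse regime $\Delta+\varepsilon>\bar S\bar AH/\bar H$, our count can be the larger one, by a factor of at most $\tilde O(\bar H)$.

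The next result needs no realizability and measures the benefit of prior knowledge.

**Theorem 3.** *Suppose that Assumption 1 and inequality (3) hold; the latter is automatic for $\bar\gamma=\gamma$. Run FORA from any table $U_0$. With probability at least $1-\delta$, for every lower table $W\le U_0$, the returned policy has value at least $W(\mu)-\varepsilon$, and the number of episodes is*

$$O\big(\bar SL\,m_0\,(1+\|U_0-W\|_1/\varepsilon)\big).$$

For example, if an admissible $(\alpha,\beta)$-realizable abstraction is known, we can take $U_0=W=\max\{\bar V^*-\Delta,0\}$. Then $\tilde O(\bar S\bar Hm_0)$ episodes give a $(\Delta+\varepsilon)$-optimal policy.

**Lower bounds.** The loss in Theorem 2 cannot be reduced, even if the abstraction is known.

**Proposition 4.** *Fix $\alpha,\beta\ge0$, $d\ge1$, $0<\bar\gamma\le\gamma<1$ and an integer $A\ge2$. There are $A$ finite MDPs that share an admissible $(\alpha,\beta)$-realizable abstraction and a learner with $f=O(H^2\xi^{-2}\log(2/\delta))$. Neither the abstraction nor $f$ depends on $A$. On one of these MDPs, any given algorithm that uses at most $n$ episodes has expected loss at least*

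$$\Big(1-\frac{n+1}A\Big)\bar\gamma\Delta.$$

Letting $A$ grow shows that no sample bound in terms of $f$ and the abstraction can guarantee a loss below $\bar\gamma\Delta$. The last result explains why FORA returns a program.

**Proposition 5.** *There is an MDP with an admissible $(0,0)$-realizable abstraction, with $\bar S=2$, $\bar A=1$ and $\bar\gamma=\gamma$, and a learner with $f=\lceil(H/\xi)\ln(1/\delta)\rceil$, for which the following holds. Every policy that acts only through $q$ options returned by the learner has loss at least $\gamma^qH$.*

An $\varepsilon$-optimal composition therefore needs $q\ge\gamma H\ln(H/\varepsilon)$ options, which is the order of $L$. On this instance, the learner also solves the constrained problems of RARL. RARL learns at most three options there, so it obtains value at most 3, against an optimum of $H$. Its assumption on entry distributions is thus necessary for its guarantee.

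## 5 Conclusion

If a partition supports an admissible Realizable Abstraction, PAC learning in single blocks suffices for learning in the whole MDP, up to the optimal loss $\bar\gamma\Delta$. The abstract model need not be known, and entry distributions need not be stable. We have not shown that the episode count is optimal. In particular, it is open whether the factor $N$ that separates unknown from known abstractions is necessary.

# Appendices

## A Value loss of Realizable Abstractions

**Proof of Theorem 1.** Let $W=\max\{\bar V^{\bar\pi}-\Delta,0\}$, and let $o_x$ be the option of $\Omega$ at $x$. Lemma 6, with $U=W$ and $U'=\bar V^{\bar\pi}$, gives $\bar V^{\bar\pi}(x)-\Delta\le Q^{o_x}_W(s)$ for all $s\in\mathcal E_x$. The right side is nonnegative, so $W(x)\le Q^{o_x}_W(s)$. Hence $W$ is a lower table, and Lemma 7(a) gives $V^\Omega(x,s)\ge W(x)\ge\bar V^{\bar\pi}(x)-\Delta$.

Under admissibility, $\bar V^*$ is an upper table, so $V^*_\mu\le\bar V^*(\mu)$ by Lemma 7(b). This proves the second claim. The instance attaining equality is in Appendix C. ∎

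**Lemma 6.** *Let $o$ be an $(\alpha,\beta)$-realization of $(x,\bar a)$. Let $U,U'$ be tables such that $U'\le U+\Delta$ and every value of $U'$ is at most $\bar H$. Then $\bar Q_{U'}(x,\bar a)\le Q^o_U(s)+\Delta$ for all $s\in\mathcal E_x$.*

*Proof.* If $\alpha H\ge1$, then $\Delta=\bar H$ and the claim follows from (1). Otherwise, $\tilde r\le r^o(s)+\alpha_1$. Let $q$ be the coordinatewise minimum of $\tilde p$ and $p^o(\cdot\mid s)$, and let $\ell=\|\tilde p-q\|_1$. The vector $\tilde p-q$ has at most $d$ nonzero coordinates, each at most $\beta H$. Also $\ell\le\bar\gamma$, so $\ell\le\beta_1$. Using $\|q\|_1\le\bar\gamma-\ell$ and $\Delta\le\bar H$,

$$\langle\tilde p,U'\rangle\le\langle q,U\rangle+(\bar\gamma-\ell)\Delta+\ell\bar H\le\langle p^o(\cdot\mid s),U\rangle+\bar\gamma\Delta+\beta_1(\bar H-\Delta).$$

Finally, $\alpha_1+\bar\gamma\Delta+\beta_1(\bar H-\Delta)=\Delta$ by (4). ∎

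**Lemma 7.**

*(a) If $\Omega=(o_x)$ satisfies $W(x)\le Q^{o_x}_W(s)$ for all $x$ and $s\in\mathcal E_x$, then $W(x)\le V^\Omega(x,s)$ for all such pairs.*

*(b) If $U$ is an upper table, then $V^*(s)\le Q^*_U(s)\le U(x)$ for all $x$ and $s\in\mathcal E_x$.*

*Proof.* For (a), apply the inequality at $k$ successive block visits. This bounds $W(x)$ by the expected discounted reward of those visits, plus a terminal term in $[0,\gamma^kH]$. Let $k\to\infty$.

For (b), view any stationary policy $\pi$ as a policy of options, with first option $o$. The same expansion, with the inequalities reversed, gives $V^\pi(s)\le Q^o_U(s)$. Take the supremum over $\pi$. ∎

## B Sample complexity of FORA

We fix some notation, prove the two theorems, and then prove the lemmas they use. Inequality (3) holds throughout. In stage $i$, write $\varepsilon_i=12L\zeta=2^i\varepsilon$.

For the current program $P$, let $w_z$ be the probability that a roll-in arrives in group $z$, and let $\nu_z$ be the conditional law of the entry state. Let $\rho(P)$ be the expected discounted reward collected by the layers of $P$, and define

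$$J(P,U)=\rho(P)+\sum_xw_xU(x).$$

For the empty program, $J(P,U)=U(\mu)$. Writing $P\omega$ for $P$ followed by $\omega$, the expectations of $\hat y$ and $\hat g$ are

$$y=\sum_xw_x\big(U(x)-Q^\omega_U(\nu_x)\big)=J(P,U)-J(P\omega,U),\tag{5}$$

$$g=\sum_xw_x\big(U^\circ(x)-U(x)\big)=J(P,U^\circ)-J(P,U).\tag{6}$$

We call an execution *accurate* if two conditions hold. Every test has $|\hat y-y|\le\zeta$ and $|\hat g-g|\le\zeta$. Every batch, of size $n$ say, satisfies

$$Q^*_U(\nu_z)\le v_z\le Q^{o_z}_U(\nu_z)+\max\Big\{\zeta,\frac{8\zeta m}{nw_z}\Big\}\tag{7}$$

for all groups with $w_z>0$. By Lemma 10, the execution is accurate with probability at least $1-\delta$. We assume this in both proofs.

**Proof of Theorem 2.** Let $\bar V^*$ be the optimal value of the unknown abstraction, and let $W=\max\{\bar V^*-\Delta,0\}$. By the proof of Theorem 1, $W$ is a lower table. By Lemma 7, $W(x)\le V^*(s)\le U_0(x)$ for $s\in\mathcal E_x$. Hence Lemma 8 applies to $W$.

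*Step 1: an invariant.* At all times, each $x\in\mathcal X$ has a distribution $\lambda_x$ on $\mathcal E_x$ with

$$U(x)\ge Q^*_U(\lambda_x).\tag{8}$$

Initially any distribution works, since $U_0$ is an upper table. Lowering $U$ elsewhere preserves (8), by monotonicity. When $U(x)$ is lowered, Lemma 8(a) gives (8) with $\lambda_x=\nu_x$. Only the empty program arrives at start contexts, so for these we can always take $\lambda_x$ to be $\mu$ conditioned on the block.

*Step 2: the loss.* We use, in order, (8), $U\ge W$, inequality (3) with $\bar V^*\le W+\Delta$, and Lemma 7(b). At all times,

$$U(\mu)\ge Q^*_U(\mu)\ge Q^*_W(\mu)\ge Q^*_{\bar V^*}(\mu)-\bar\gamma\Delta\ge V^*_\mu-\bar\gamma\Delta.\tag{9}$$

By Lemma 8(b) for the last stage, the output is $(\bar\gamma\Delta+\varepsilon)$-optimal.

*Step 3: a bound on $g$.* Fix a stage $i$ and let $U'=\min\{U^\circ+\Delta,\bar H\}$, so that $U^\circ\le U'$. For $s,s'\in\mathcal E_x$, inequality (2) and Lemma 6 give

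$$Q^*_{U'}(s)\le\max_{\bar a}\bar Q_{U'}(x,\bar a)\le Q^*_{U^\circ}(s')+\Delta.$$

Averaging over $s'$ and using (8) for $U^\circ$, we get $Q^*_{U'}(s)\le U^\circ(x)+\Delta$. By (1), also $Q^*_{U'}(s)\le\bar H$. Thus $U'$ is an upper table. By (5), appending a layer cannot increase $J(\cdot,U')$, so every program satisfies

$$J(P,U^\circ)\le J(P,U')\le U'(\mu)\le U^\circ(\mu)+\Delta.$$

Next, $U^\circ(\mu)\le V^*_\mu+2\varepsilon_i$. In the first stage this holds because $2\varepsilon_i>H$. In later stages it follows from Lemma 8(b) for the previous stage. On the other side, Lemma 8(b) and (9) give $J(P,U)\ge V^*_\mu-\Delta-\varepsilon_i$. By (6), $g\le2\Delta+3\varepsilon_i$. Every test of the stage therefore satisfies

$$\hat g+\zeta\le G:=2\Delta+4\varepsilon_i.$$

*Step 4: counting decrements.* Let $D_x=U^\circ(x)-U(x)$. By Step 3, $\sigma_x\ge\zeta(G+D_x)/G$. Each decrement at $x$ thus multiplies $G+D_x$ by at least $1+\zeta/G$. This quantity starts at $G$ and never exceeds $G+\bar H$. Since $\ln(1+\zeta/G)\ge\zeta/(2G)$, the number $C$ of decrements in the stage satisfies

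$$C\le\frac{2NG}\zeta\ln\Big(1+\frac{\bar H}G\Big)\le96NL\Big(1+\frac\Delta\varepsilon\Big)\ln\Big(1+\frac{\bar H}\varepsilon\Big).$$

By Lemma 8(c), the stage uses at most $\bar Sm(9L+82C)$ episodes. The values of $m$ over all stages sum to at most $2m_0$, which completes the proof. ∎

**Proof of Theorem 3.** By Lemma 8(a) and (b), the output has value at least $U(\mu)-\varepsilon\ge W(\mu)-\varepsilon$. Every decrement is at least $\zeta_0$, and $U\ge W$ throughout. Each stage therefore has $C\le12L\|U_0-W\|_1/\varepsilon$ decrements. Apply Lemma 8(c) and sum over the stages. ∎

**Lemma 8.** *Let $W\le U_0$ be a lower table, for instance $W=0$. For as long as the execution is accurate:*

*(a) $U\ge W$, and each decrement at $x$ leaves $U(x)\ge Q^*_U(\nu_x)$.*

*(b) $J(P,U)\ge U(\mu)-11L\zeta$. At the end of stage $i$, $V^P_\mu\ge U(\mu)-\varepsilon_i$.*

*(c) A stage that has made $C$ decrements has started at most $L+2C$ iterations. Its completed iterations have used at most $\bar Sm(9L+82C)$ episodes. Moreover, $C\le\bar S^2K$, so the stage is finite.*

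*Proof.* (a) A context with no arrivals has $v_x=H$, so it is not in $F$. For $x\in F$, inequality (7) and induction give

$$U(x)-\sigma_x\ge v_x\ge Q^*_U(\nu_x)\ge Q^*_W(\nu_x)\ge W(x).$$

Here $U$ is the table before the update. The update can only lower $Q^*_U$, so both claims follow.

(b) An accepted layer has $y\le9\zeta$, so it lowers $J$ by at most $9\zeta$. Since $g\le\hat g+\zeta$, a repair lowers $J$ by at most

$$\sum_xw_x\sigma_x\le\zeta\Big(1+\frac g{\hat g+\zeta}\Big)\le2\zeta.\tag{10}$$

When $P$ and $k$ were last reset, $J$ was equal to $U(\mu)$. Since then there have been at most $L$ acceptances and $L$ repairs, and $U(\mu)$ has not increased. This proves the first claim.

At the end of a stage, $P$ has $L$ layers, so $\sum_xw_x\le\bar\gamma^L$ by (3). Rewards are nonnegative, and $\bar\gamma^LH\le\varepsilon/12\le L\zeta$. Hence

$$V^P_\mu\ge\rho(P)\ge J(P,U)-L\zeta\ge U(\mu)-12L\zeta.$$

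(c) By Lemma 9, each repair makes at least one decrement, so at most $C$ repairs have been completed. Each restart follows $L$ repairs and discards fewer than $L$ layers, so at most $C$ layers have been discarded. An iteration starts only while $P$ has fewer than $L$ layers. This gives the bound $L+2C$.

Training and testing use at most $9\bar Sm$ episodes per iteration. A repair that stops at $j$ uses fewer than $32j\Lambda m$ episodes and makes at least $j$ decrements. Since $\Lambda\le2\bar S$, the total is at most $9\bar Sm(L+2C)+64\bar SmC$. Finally, each value of $U$ stays in $[0,H]$ and each decrement is at least $\zeta_0$, so $C\le\bar S^2K$. ∎

**Lemma 9.** *If the batches and the test of an iteration are accurate and $\hat y>8\zeta$, then the repair finds some $j$ with $|F|\ge j$.*

*Proof.* By (7), the training batch satisfies

$$\sum_{\bar s}w_{\bar s}\big(Q^*_U(\nu_{\bar s})-Q^\omega_U(\nu_{\bar s})\big)\le\sum_{\bar s}\Big(w_{\bar s}\zeta+\frac\zeta{\bar S}\Big)\le2\zeta.$$

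Both $Q^*_U(s)$ and $Q^\omega_U(s)$ depend only on the entry state $s$, so the left side is unchanged if we group by context. Let $\Gamma_x=U(x)-Q^*_U(\nu_x)$ for $w_x>0$. Since $y>7\zeta$, equation (5) gives $\sum_xw_x\Gamma_x>5\zeta$.

Let $B=\{x:\Gamma_x\ge2\sigma_x\}$. By (10), contexts outside $B$ contribute at most $4\zeta$, so $\sum_{x\in B}w_x\Gamma_x>\zeta$. Sort the terms of this sum as $u_1\ge u_2\ge\cdots$. Grouping the indices $j,\dots,2j-1$ gives

$$\zeta<\sum_{j\in\{1,2,4,\dots\},\ j\le|B|}j\,u_j.$$

This sum has at most $\Lambda$ terms. Hence, for some power of two $j\le|B|$, at least $j$ contexts in $B$ satisfy $w_x\Gamma_x>\zeta/(j\Lambda)$.

Suppose the repair reaches this $j$, so that $n=16j\Lambda m$. For each of these contexts,

$$\frac{8\zeta m}{nw_x}=\frac\zeta{2j\Lambda w_x}<\frac{\Gamma_x}2\qquad\text{and}\qquad\zeta\le\sigma_x\le\frac{\Gamma_x}2.$$

By (7), $v_x\le Q^*_U(\nu_x)+\Gamma_x/2=U(x)-\Gamma_x/2\le U(x)-\sigma_x$. All these contexts belong to $F$, so $|F|\ge j$. ∎

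**Lemma 10.** *The execution is accurate with probability at least $1-\delta$.*

*Proof.* In every stage, $m$ is an integer, $m\ge2H^2\zeta^{-2}\ln(2/\delta_0)$, and a run of accuracy $2^j\zeta$ needs at most $2^{-j}m$ arrivals. We consider three kinds of failure. Each has probability at most $\delta_0$, given a failure-free history before its test or batch.

1. One of the means $\hat y,\hat g$ is wrong by more than $\zeta$. The samples are independent and lie in $[-H,H]$, so Hoeffding's inequality applies to each mean.
2. A given run of the learner completes and violates its guarantee. Within a batch, $P$ and $U$ are fixed, so the arrivals of a group are independent draws from $\nu_z$. If the roll-ins continued indefinitely, the run would be an ordinary execution of the learner. Truncation can only reduce the probability that it completes and fails.
3. A group with $nw_z\ge8\ln(1/\delta_0)$ receives $n_z<nw_z/2$ arrivals. By the Chernoff bound, this has probability at most $e^{-nw_z/8}\le\delta_0$.

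We check that (7) holds in the absence of failures. Let $e_z\le H$ be the accuracy of the last completed run of group $z$, with $e_z=H$ if there is none. In both cases,

$$Q^*_U(\nu_z)\le v_z\le Q^{o_z}_U(\nu_z)+e_z.$$

If $e_z=\zeta$, we are done. If $nw_z<8\ln(1/\delta_0)$, then $8\zeta m/(nw_z)\ge H\ge e_z$. Otherwise, let $2^j\zeta$ be the accuracy of the first run that was not completed. Then $e_z\le2^{j+1}\zeta$ and $n_z\le\sum_{j'\ge j}2^{-j'}m=2^{1-j}m$. Thus $e_zn_z\le4\zeta m$, and $n_z\ge nw_z/2$ gives (7).

It remains to count the opportunities for a first failure. Until one occurs, Lemma 8(c) applies with $W=0$, so each stage starts at most $L+2\bar S^2K\le3\bar S^2K$ iterations. There are at most $K$ stages. An iteration has two means and at most $1+\Lambda\le3\bar S$ batches. A batch has at most $\bar S^2$ groups, each with at most $\lceil\log_2K\rceil+1\le K$ possible failures. The total is at most

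$$3\bar S^2K^2\,(3\bar S^3K+2)\le10\bar S^5K^3=\delta/\delta_0,$$

and a union bound concludes the proof. ∎

## C Lower bounds

**Proof of Proposition 4 and of equality in Theorem 1.** The abstraction has states $0,1,\dots,d+1$ and one action. State 0 is initial, has reward 0 and leads to state 1. Each state $i\ge1$ has reward 1 and leads to a uniformly random state in $\{1,\dots,d+1\}\setminus\{i\}$. The abstract value on entering any $i\ge1$ is $\bar H$.

For $\theta\in\{1,\dots,A\}$, the MDP $\mathbf M_\theta$ has $A$ actions. Every block contains an absorbing trap with reward 0, which receives all the probability not assigned below. Block 0 also contains the initial state $s_0$, and each block $i\ge1$ also contains two states $s_i^+$ and $s_i^-$.

- At $s_i^+$, the reward is 1. Each $s_j^+$ with $j\ne i$ is reached with probability $\bar\gamma/(d\gamma)$.
- At $s_i^-$, the reward is $1-\alpha_1$. Each $s_j^-$ with $j\ne i$ is reached with probability $(\bar\gamma-\beta_1)/(d\gamma)$.
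- At $s_0$, the reward is 0. With probability $\bar\gamma/\gamma$, action $\theta$ leads to $s_1^+$ and any other action leads to $s_1^-$.

Traps are never entry states. From $s_0$ and $s_i^+$, the model $(r^o,p^o)$ of every option equals the abstract one. From $s_i^-$, the reward is lower by $\alpha_1\le\alpha H$, and each exit weight is lower by $\beta_1/d\le\beta H$. The abstraction is therefore admissible and $(\alpha,\beta)$-realizable. Under every policy,

$$V(s_i^+)=\bar H,\qquad V(s_i^-)=\frac{1-\alpha_1}{1-\bar\gamma+\beta_1}=\bar H-\Delta.$$

Theorem 1 thus holds with equality at the entry $s_1^-$.

All options of a block have the same $Q^o_U$. A learner can return a fixed option and estimate its value from payoffs, which gives the stated $f$.

Playing an action other than $\theta$ at $s_0$ loses exactly $\bar\gamma\Delta$. Extend the algorithm by one episode in which it executes its output. Couple its run in $\mathbf M_\theta$ with its run in the MDP where no action leads to $s_1^+$. The two runs coincide until $\theta$ is first played at $s_0$. The second run does not depend on $\theta$, and it plays at most $n+1$ actions at $s_0$. For uniformly random $\theta$, the output therefore plays $\theta$ with probability at most $(n+1)/A$. The claimed bound holds on average over $\theta$, and hence for some $\theta$. ∎

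**Proof of Proposition 5.** The construction uses thresholds, the standard example separating learning from a fixed distribution and mistake-bounded learning (Littlestone, 1988).

Block $b\in\{0,1\}$ contains states $(b,n)$ for $n\in\mathbb N$, and an absorbing trap with reward 0. The initial state is $(0,0)$, and actions are natural numbers. At $(b,n)$, an action $u>n$ earns 1 and leads to $(1-b,u)$. Any other action earns 0 and leads to the trap of block $b$. The abstraction alternates between its two states with reward 1. It is admissible, and the option that plays $n+1$ realizes it exactly. Hence $V^*_\mu=H$.

The learner observes $f$ entry states. It returns the option that always plays $u$, where $u$ is one more than the largest $n$ observed. It also returns $v=1+\gamma U(x')=Q^*_U(\nu)\le H$, where $x'$ is the only possible next context.

Let $n^*$ be the largest integer with $\nu(n\ge n^*)>\xi/H$. With probability at least $1-(1-\xi/H)^f\ge1-\delta$, some sample is at least $n^*$. In that case $u>n^*$, so the option succeeds on a $\nu$-fraction of at least $1-\xi/H$ of the entries. Its value is then at least $v-\xi$, which is Assumption 1. Its reward and exit weight are also within $\xi/H$ of the abstract ones, as the constrained problems of RARL require.

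Along any trajectory, the actions that earn a reward are strictly increasing. A policy that uses $q$ constant options therefore earns at most $q$ rewards. Its value is at most $(1-\gamma^q)H$, so its loss is at least $\gamma^qH$. ∎
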